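\documentclass[12pt]{article}
\usepackage[margin=1.2in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks]{hyperref}

\newcommand{\rw}{\textsf{Regular Wordle}}
\newcommand{\np}{\mathrm{NP}}
\newcommand{\pspace}{\mathrm{PSPACE}}
\newcommand{\Sig}[1]{\Sigma^{\mathrm p}_{#1}}
\newcommand{\F}{\mathcal F}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\begin{document}
\title{Wordle on Automata with $\sigma\ge 3$ Letters is $\Sig{2\sigma-5}$-complete, and its Trivial Approximation is NP-hard to Beat}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In Wordle, a player must find a secret word from a dictionary $D$ by guessing words of $D$. Over $\sigma$ letters, $\sigma$ guesses always suffice, and Lokshtanov and Subercaseaux used this to solve the game in polynomial time for every fixed alphabet. They asked what happens when $D$ consists of the words of length $k$ accepted by a finite automaton. We determine the answer for deterministic automata and $k$ in unary. For all fixed $2\le\ell<\sigma$, deciding whether $\ell$ guesses suffice is $\Sig{2\ell-3}$-complete, and it stays hard under the promise that either $\ell$ guesses suffice or all $\sigma$ are needed. Thus the game with $\sigma\ge3$ letters is $\Sig{2\sigma-5}$-complete, and it is NP-hard to approximate the optimal number of guesses within any factor below the trivial $\sigma/2$. When the alphabet is part of the input, the game with a fixed number $\ell\ge2$ of guesses is $\Sig{2\ell-2}$-complete, and approximation within $\sigma^{1-\varepsilon}$ is PSPACE-hard for every fixed $0<\varepsilon<1$.
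\end{abstract}

\section{Intro}

Wordle is a relative of Mastermind and Hangman, both of which give rise to hard computational problems~\cite{SZ,Vig,BS}. Lokshtanov and Subercaseaux~\cite{LS} proved that it is NP-hard to compute the number of guesses needed to win at Wordle, or even to approximate it within a certain constant. Rosenbaum~\cite{Ros} proved NP-hardness independently and placed the decision problem in NP. Both papers use growing alphabets, and for a good reason. Over $\sigma$ letters, a player who just keeps guessing words consistent with the feedback wins within $\sigma$ guesses~\cite[Lemma~3]{LS}. So for fixed $\sigma$, the game tree of an explicit dictionary can be searched in polynomial time~\cite[Theorem~3]{LS}.

The third open problem of~\cite{LS} asks what becomes of the game, and of this algorithm in particular, when the dictionary is described by a finite automaton. Rosenbaum's NP certificate survives if only the allowed guesses are described in this way~\cite[Remark~4.3]{Ros}. Its size grows with the number of possible secret words, however, so it does not cover an automaton that also describes those.

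We show that, from three letters on, every additional letter moves the problem up exactly two levels of the polynomial hierarchy. It is NP-complete with three letters, $\Sig3$-complete with four, and $\Sig{47}$-complete with twenty-six. With twenty-six letters and the customary six guesses it is $\Sig9$-complete. Moreover, hardness holds with the largest possible gap: it is just as hard to tell dictionaries that can be solved in six guesses from those that need all twenty-six. Inapproximability at higher levels of the hierarchy and for PSPACE has been obtained for other problems through dispersers~\cite{Umans} and probabilistically checkable debates~\cite{CFLS}. Our proofs are elementary and use neither.

Let us fix the rules. A \emph{dictionary} is a nonempty set $D\subseteq\Sigma^k$, and $\sigma=|\Sigma|$. The \emph{guesser} plays words $p\in D$ until she plays the secret word $w\in D$. After each guess, the positions $i$ with $p[i]=w[i]$ are marked green. Then, for each letter $a$, further occurrences of $a$ in $p$ are marked yellow from left to right until $\min(|p|_a,|w|_a)$ occurrences are green or yellow, where $|p|_a$ counts the occurrences of $a$ in $p$. The feedback therefore carries exactly the following information: the set of green positions, and the numbers $\min(|p|_a,|w|_a)$ for $a\in\Sigma$. A word of $D$ is \emph{feasible} if it would have produced all the feedback seen so far. We write $W(D)$ for the least number of guesses that guarantees a win.

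\section{Complexity Results}

We study the following problem.

\begin{center}
\fbox{\begin{tabular}{ll}
{\small PROBLEM}: & \rw\\
{\small INPUT}: & A deterministic finite automaton $A$ over $\Sigma$, a length $k$\\
& in unary, and an integer $\ell\ge1$. The dictionary $D$ is the\\
& set of words of length $k$ accepted by $A$.\\
{\small OUTPUT}: & \textbf{Yes} if $W(D)\le\ell$, and \textbf{No} otherwise.
\end{tabular}}
\end{center}

The answer is always \textbf{Yes} when $\ell\ge\sigma$, and for $\ell=1$ we only have to test whether $|D|=1$. Our main theorem covers every other pair $(\ell,\sigma)$. The two theorems after it concern growing alphabets. All reductions are polynomial-time many-one reductions.

\begin{theorem}\label{thm:main}
Fix integers $2\le\ell<\sigma$. \rw\ with $\sigma$ letters and $\ell$ guesses is $\Sig{2\ell-3}$-complete. Moreover, it is $\Sig{2\ell-3}$-hard to distinguish instances with $W(D)\le\ell$ from instances with $W(D)=\sigma$.
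\end{theorem}

\begin{theorem}\label{thm:even}
Fix $\ell\ge2$. When the alphabet is part of the input, \rw\ with $\ell$ guesses is $\Sig{2\ell-2}$-complete.
\end{theorem}

\begin{theorem}\label{thm:gap}
Fix $0<\varepsilon<1/2$. When the alphabet is part of the input, it is $\pspace$-hard to distinguish instances of \rw\ with $W(D)\le\sigma^{\varepsilon}$ from instances with $W(D)\ge\sigma^{1-\varepsilon}$.
\end{theorem}

Observe that $W(D)\le m+1$ if and only if the guesser can \emph{identify} the secret word with $m$ guesses, meaning that only one word remains feasible. Consequently, $W(D)\ge t+2$ whenever an adversary can answer any $t$ guesses so that two words remain feasible. We reduce from the standard complete problems on quantified Boolean formulas~\cite{Sto,Wra}, and we write $[n]=\{1,\dots,n\}$. The upper bounds come first.

\begin{lemma}\label{lem:upper}
For fixed $\ell\ge2$, \rw\ is in $\Sig{2\ell-2}$. If $\sigma$ is fixed too, it is in $\Sig{2\ell-3}$.
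\end{lemma}

\begin{proof}
Let $m=\ell-1$. With $p_j$ ranging over $\Sigma^k$ and $r_j$ over markings of $k$ positions, $W(D)\le\ell$ is equivalent to
\[
\exists p_1\,\forall r_1\cdots\exists p_{m-1}\,\forall r_{m-1}\,\exists p_m:\ R.
\]
Here $R$ says that all $p_j$ lie in $D$, and that no two distinct words of $D$ both answer $p_j$ with $r_j$ for all $j<m$ and answer $p_m$ in the same way. This predicate is in coNP, which proves the first claim.

For fixed $\sigma$ we decide $R$ by dynamic programming, building the two words from left to right. We discard an extension if it contradicts the green positions of some $r_j$, or if exactly one of the two new letters matches $p_m$. For each pair of prefixes we keep only the two automaton states, the two vectors of letter counts, and whether the prefixes differ. There are at most $2|A|^2(k+1)^{2\sigma}$ such summaries, and at the end the counts determine the yellow marks. So $R$ is in P.
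\end{proof}

\paragraph{Three tools.}
For the hardness part of Theorem~\ref{thm:main} we may ignore the yellow marks. Let $W_{\mathrm g}(D)$ be the number of guesses needed when only green marks are shown.

\begin{lemma}\label{lem:green}
From an automaton for $D$ one can build in polynomial time an automaton for a dictionary $D'$ over the same alphabet with $W(D')=W_{\mathrm g}(D)$.
\end{lemma}

\begin{proof}
Identify $\Sigma$ with $\mathbb Z_\sigma$ and replace each letter $a$ by the block $a,a+1,\dots,a+\sigma-1$. Blocks of different letters disagree in every position, so the green marks carry the same information as before. Each new word contains each letter exactly $k$ times, so the yellow marks carry none.
\end{proof}

A guesser with spare guesses can cheat in two ways. The first is to try several assignments and satisfy each constraint with a different one. We counter this by testing several constraints at a time.

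Fix $t\ge1$ and a constraint satisfaction instance $\Psi$ in which every variable occurs in some constraint. A \emph{patch} is a set of at most $2t$ constraints. A \emph{local solution} for a patch $I$ is an assignment to the variables occurring in $I$ that satisfies $I$. Suppose that every patch $I$ has a list $L(I)$ of local solutions. A family $\F$ of patches is \emph{conflicting} for $L$ if one cannot choose a member of each $L(I)$, $I\in\F$, so that the chosen members agree on common variables.

The next lemma is a weak form of the ``Baby PCP'' theorem of Barto and Kozik~\cite{BK}, which Guruswami, Ren and Sandeep~\cite{GRS} extended to large domains. They find a conflict between two lists. We can afford any constant number, which allows a short proof.

\begin{lemma}\label{lem:lists}
If all lists have size at most $t$, then either some family of at most $(t+1)^{2t}$ patches is conflicting, or $\Psi$ has a solution that is a union of listed local solutions.
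\end{lemma}

\begin{proof}
Call every member of every list \emph{$0$-good}. For $1\le s\le 2t-|I|$, call $\alpha\in L(I)$ \emph{$s$-good} if for every constraint $C$ it extends to an $(s-1)$-good member of $L(I\cup\{C\})$.

We claim that if $\alpha\in L(I)$ is not $s$-good, then some family of at most $(t+1)^s$ patches has no agreeing choice that also agrees with $\alpha$. This is vacuous for $s=0$. For $s\ge1$, take a constraint $C$ witnessing that $\alpha$ is not $s$-good. Use the patch $I\cup\{C\}$ together with the families given by induction for the at most $t$ extensions of $\alpha$ in $L(I\cup\{C\})$. A choice agreeing with $\alpha$ must pick one of these extensions, and then it fails on the family of that extension. We used at most $1+t(t+1)^{s-1}\le(t+1)^s$ patches, as claimed.

Suppose now that neither alternative of the lemma holds. Then $L(\emptyset)$ contains the empty assignment, and by the claim this assignment is $2t$-good. Consider any $s$-good $\alpha\in L(I)$ with $s\ge2$. For each constraint $C$ choose an $(s-1)$-good extension $\beta_C\in L(I\cup\{C\})$. If all the $\beta_C$ agreed, their union would solve $\Psi$. So some $\beta_C$ and $\beta_{C'}$ disagree on a common variable. Extending the first along $C'$ and the second along $C$ gives two distinct $(s-2)$-good extensions of $\alpha$ in $L(I\cup\{C,C'\})$. Every other $s$-good member of $L(I)$ has at least one such extension. Hence $L(I\cup\{C,C'\})$ has more $(s-2)$-good members than $L(I)$ has $s$-good members. Doing this $t$ times, starting from the empty patch, produces a list with $t+1$ members, a contradiction.
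\end{proof}

The second way to cheat is to take back a move after seeing the reply. We counter this by making the reply to a move $x$ the parity of a set of table cells that depends on $x$. The sets are graphs of polynomials, as in the designs of Nisan and Wigderson~\cite{NW}, and combining table entries in this way is familiar from Siegel's hash functions~\cite{Sie}. Let $q>2t^3n$ be a prime. For $x\in\{0,1\}^r$ with $r\le n$, the \emph{curve} of $x$ is
\[
\Gamma(x)=\Bigl\{\Bigl(a,\ \sum_{i=1}^r x_ia^{i-1}\Bigr): a\in\mathbb F_q\Bigr\}\subseteq\mathbb F_q^2 .
\]
Curves of distinct strings of the same length share fewer than $n$ cells.

\begin{lemma}\label{lem:curves}
Let $f:\{0,1\}^r\to\{0,1\}$. In each of at most $t$ rounds, at most $q$ cells of $\mathbb F_q^2$ are read, and an adversary must announce a bit for each cell read for the first time. The adversary can ensure that whenever all cells of $\Gamma(x)$ have been read, their bits have parity $f(x)$.
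\end{lemma}

\begin{proof}
Call a curve \emph{heavy} in a round if at least $q/t$ of its cells are first read in that round. Every completely read curve is heavy in some round. If $2t$ curves were heavy in one round, then at least $2q-\binom{2t}{2}n>q$ cells would be read in it. So fewer than $2t^2$ curves are ever heavy.

The adversary privately fixes the bits of all cells that have been read and of all curves that have been heavy, giving each such curve the correct parity. To see that this is possible, consider a curve that is heavy for the first time. It has at least $q/t>2t^2n$ newly read cells, and the other curves that are or have been heavy cover fewer than $2t^2n$ of them. So one of its cells is not yet fixed and lies on none of those curves. Reserve such a cell for each newly heavy curve, fix the other required bits arbitrarily, and use the reserved cells to correct the parities.
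\end{proof}

\paragraph{Vaults.}
The core of the reduction is easier to describe with sets than with words. A \emph{vault} with payload set $U$ consists of
\begin{itemize}
\item an ordered set of positions;
\item a nonempty family of sets of positions, called \emph{queries};
\item pairwise disjoint families $S_u$, $u\in U$, of sets of positions. The members of $S_u$ are the \emph{secrets with payload $u$}.
\end{itemize}
A \emph{probe} is a query or a secret, and the answer of a secret $s$ to a probe $p$ is $s\cap p$. Secrets count as probes because in Wordle every possible secret word is a legal guess.

The vault \emph{opens in $m$ rounds} if $m$ adaptive queries suffice to identify any secret. It \emph{holds for $d$ rounds} if an adversary can answer any $d$ adaptive probes so that afterwards every $S_u$ contains a secret consistent with all answers. An \emph{automaton for the vault} deterministically reads the characteristic vector of a set, and its last state tells whether the set is a query, whether it is a secret, and with which payload.

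\begin{lemma}\label{lem:vault}
Fix $m,t\ge1$ and $0\le d\le t$. Given an explicit nonempty set $U$ and a formula
\[
\Phi=\exists X_1\forall Y_1\cdots\exists X_{m-1}\forall Y_{m-1}\exists X_m\ \varphi,
\]
one can build in polynomial time an automaton for a vault $V_d(U)$ that opens in $m$ rounds if $\Phi$ is true, and holds for $d$ rounds if $\Phi$ is false.
\end{lemma}

The idea is as follows. A secret contains a table, which supplies the universal moves, and a lock, which opens when it is shown a play that wins against this table. An honest guesser reads only a small part of the table, and yet she has to identify all of it. We therefore keep a second copy of each table entry in a vault of its own. These inner vaults need to hold for one round less, so the recursion ends.

\begin{proof}
Let $n$ be the number of variables of $\Phi$, and let $q$ be the least prime above $2t^3n$.

\emph{Tables.} A \emph{cell} is a triple $\kappa=(y,a,b)$, where $y$ is a universal variable and $a,b\in\mathbb F_q$. Its \emph{row} is $(y,a)$. A \emph{table} $T$ gives each cell an entry from $E=\{0,1\}\times[M]$, consisting of a bit and a \emph{tag}. We choose $M$ below. For an assignment $x$ to the existential variables, let $\Gamma_y(x)=\{y\}\times\Gamma(x')$, where $x'$ is the part of $x$ quantified before $y$. The \emph{reply} of $T$ to $x$ sets each $y$ to the parity of the bits on $\Gamma_y(x)$.

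\emph{Constraints.} We define an instance $\Psi$. For each row $(y,a)$ it has a \emph{pointer} variable with domain $\mathbb F_q\times E$. The value $(b,e)$ is said to point to the cell $(y,a,b)$ and to claim the entry $e$ for it. Consider a circuit of polynomial size and fan-in two that receives $x$ and, for every row, an element $b$ and a claimed bit. It checks that the cells pointed to are exactly those of the curves $\Gamma_y(x)$, and that $\varphi$ holds when each $y$ is the parity of the bits claimed on $\Gamma_y(x)$. The instance $\Psi$ has a Boolean variable for every input and gate of this circuit. Its constraints, each of arity at most three, say that the gates compute correctly, that the output is $1$, and that the inputs match the pointers. We add a trivial constraint for any variable not yet used.

Let $N$ be the number of patches. It is polynomial and does not depend on $M$, because the constraints ignore the tags. Set $M=tN+1$. A patch involves at most $6t$ variables, so there are polynomially many local solutions. An assignment \emph{respects} $T$ if every entry that it claims is the entry of $T$.

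\emph{Locks.} A \emph{lock} $\lambda$ consists of a payload $u\in U$, a \emph{salt} in $[t+1]$, a family $\F$ of at most $(t+1)^{2t}$ patches, and a list $L(I)$ of at most $t$ local solutions for each $I\in\F$. There are polynomially many locks. Let $L^T(I)$ consist of the members of $L(I)$ that respect $T$. The lock \emph{fits} $T$ if $\F$ is conflicting for $L^T$. A pair $(I,\alpha)$, with $\alpha$ a local solution for $I$, \emph{opens} the lock if $I\in\F$ and $\alpha\notin L(I)$.

\emph{Construction.} The positions of $V_0(U)$ are the elements of $U$. Its only query is $U$, and its only secret with payload $u$ is $\{u\}$. It opens in one round and holds for zero rounds. For $d\ge1$, the positions of $V_d(U)$ are, in this order:
\begin{enumerate}
\item a \emph{header} for each lock;
\item a \emph{keyhole} $(I,\alpha,\lambda)$ for each patch $I$, local solution $\alpha$ for $I$, and lock $\lambda$, in lexicographic order;
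\item for each cell $\kappa$, row by row, a \emph{window} of positions $(\kappa,e)$, $e\in E$, followed by a fresh copy of $V_{d-1}(E)$, called the \emph{inner vault} of $\kappa$.
\end{enumerate}
To form a secret with payload $u$, choose a table $T$ and a lock $\lambda$ that has payload $u$ and fits $T$. The secret consists of the header of $\lambda$, the keyholes $(I,\alpha,\lambda)$ such that $(I,\alpha)$ opens $\lambda$, and, for each cell $\kappa$, the position $(\kappa,T(\kappa))$ and any secret with payload $T(\kappa)$ in the inner vault of $\kappa$.

To form a query, \emph{try} at most one local solution $\alpha_I$ for each patch $I$, and \emph{read} at most one cell in each row. The query consists of the keyholes $(I,\alpha_I,\lambda)$ for all tried $\alpha_I$ and all $\lambda$, the entire windows of the cells read, and any query in each inner vault.

\emph{The automaton.} To recognize a secret, the automaton learns $\lambda$ from the header and checks the keyholes against it. It remembers the entry in each window until it has checked the payload of the corresponding inner vault. It also remembers the entries of the constantly many cells to which the lists of $\lambda$ point, and these determine whether $\lambda$ fits $T$. To recognize a query, it checks that no header is taken, that blocks are taken entirely or not at all, and that at most one block is taken per patch and per row. In both cases it runs the inner automata one after another. Each of the $d\le t$ levels multiplies the numbers of positions and states by a polynomial, so the construction takes polynomial time.

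\emph{If $\Phi$ is true.} We use induction on $d$. The guesser opens all inner vaults in parallel, which after $m$ rounds reveals their secrets and hence $T$. Meanwhile she follows a winning strategy for $\Phi$. In round $j<m$ she chooses $X_j$, reads $\Gamma_y(x)$ for all $y\in Y_j$, and treats the reply of $T$ as the opponent's move. In round $m$ she chooses $X_m$. She now knows a solution $g$ of $\Psi$ that respects $T$, and she tries its restriction $\alpha_I$ for every patch $I$. These restrictions agree with each other and respect $T$. As $\lambda$ fits $T$, some $I\in\F$ has $\alpha_I\notin L(I)$. The answer then contains the keyhole $(I,\alpha_I,\lambda)$, which reveals $\lambda$. The whole secret is identified.

\emph{If $\Phi$ is false.} Then there are functions $f_y$, each depending only on the existential variables quantified before $y$, such that setting $y=f_y(x)$ for all $y$ falsifies $\varphi$ for every $x$. Say that a probe \emph{names} a tag for $\kappa$ if it tries a local solution claiming an entry with that tag for $\kappa$, or if it is a secret whose table has that tag at $\kappa$. At most $tN<M$ tags are ever named for one cell. The adversary answers $d$ probes as follows.
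\begin{itemize}
\item It never includes a header or a keyhole in an answer.
\item When a query first reads $\kappa$, it fixes $T(\kappa)$. The bit comes from Lemma~\ref{lem:curves}, applied separately to each $f_y$, and the tag is one not yet named for $\kappa$. In the windows, it answers with those positions $(\kappa,T(\kappa))$ of the probe for which $\kappa$ has been read.
\item In rounds $1,\dots,d-1$ it answers in each inner vault by the strategy given by induction. This is possible because a probe restricts to a probe of each inner vault.
\item In round $d$, after seeing the probe, it completes $T$ by giving each unread cell any bit and a tag never named for that cell. By induction, the inner vault of each $\kappa$ has a secret with payload $T(\kappa)$ that is consistent with the first $d-1$ answers. The adversary fixes these secrets and uses them for its last answer in the inner vaults.
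\end{itemize}
The answers in the windows are consistent with the final table. Indeed, a query meets only windows of cells that it reads, and if a secret is used as a probe while $\kappa$ is unread, then $T(\kappa)$ later avoids the tag of that probe.

It remains to find locks. Let $L(I)$ be the list of the at most $d\le t$ local solutions that were tried for $I$. Suppose that $\Psi$ had a solution $g$ that is a union of members of the lists $L^T(I)$. Every entry claimed by $g$ is then correct and has a named tag, so every cell to which $g$ points has been read. If $x$ is the assignment contained in $g$, then all curves $\Gamma_y(x)$ have been read completely, and their parities are $f_y(x)$. So $\varphi$ is false, contradicting the output constraint of $\Psi$. By Lemma~\ref{lem:lists}, some family $\F$ of at most $(t+1)^{2t}$ patches is therefore conflicting for $L^T$.

Choose a salt that occurs in the lock of no secret used as a probe. For any $u\in U$, the lock $\lambda$ with payload $u$, this salt, the family $\F$ and the lists $L(I)$ fits $T$. No tried pair opens it, so no query meets its open keyholes. Every secret used as a probe has a different lock, and so contains neither the header nor a keyhole of $\lambda$. Thus $\lambda$, $T$ and the inner secrets form a secret with payload $u$ that is consistent with all answers.
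\end{proof}

We can now turn a vault into a dictionary without wasting a letter.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Membership is Lemma~\ref{lem:upper}. Let $m=\ell-1$ and $t=\sigma-2$. Deciding a formula $\Phi$ as in Lemma~\ref{lem:vault} is complete for $\Sig{2m-1}=\Sig{2\ell-3}$. Take an alphabet consisting of a letter $\star$ and a set $B$ of $\sigma-1$ \emph{backgrounds}, and fix $c_0\in B$. Build the vault $V_t(B\times\{0,1\})$. For $c\in B$ and a set $p$ of positions, let $\langle c,p\rangle$ be the word that starts with $c$ and continues with one letter for each position: $\star$ if the position is in $p$, and $c$ otherwise. Define
\[
D=\{\langle c,s\rangle: c\in B,\ s\in S_{(c,0)}\cup S_{(c,1)}\}\ \cup\ \{\langle c_0,p\rangle: p\text{ is a query}\}.
\]
An automaton for $D$ remembers the first letter and runs the automaton for the vault. By Lemma~\ref{lem:green} it suffices to analyze $W_{\mathrm g}(D)$. Note that for $c\ne c'$, the words $\langle c',p\rangle$ and $\langle c,s\rangle$ agree exactly on $p\cap s$.

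If $\Phi$ is true, the guesser plays $\langle c_0,p\rangle$ for the queries $p$ that open the vault. If the first letter of her first guess is green, then the guess and the secret word both use only $\star$ and $c_0$, so the green marks identify the secret word. Otherwise the secret word is $\langle c,s\rangle$ for a secret $s$ and some $c\ne c_0$, and the green marks are the answers of $s$. After $m$ guesses she knows $s$, and its payload gives $c$. Hence $W_{\mathrm g}(D)\le m+1=\ell$.

If $\Phi$ is false, every guess has the form $\langle c',p\rangle$ for a probe $p$. The adversary marks green the positions with which the vault adversary answers $p$. After $t=\sigma-2$ guesses, some background $c$ has not been used. There are consistent secrets with payloads $(c,0)$ and $(c,1)$, and they give two distinct feasible words. Hence $W_{\mathrm g}(D)\ge\sigma$. Since $\sigma$ guesses always suffice, the dictionary $D'$ of Lemma~\ref{lem:green} has $W(D')=\sigma$.
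\end{proof}

The theorem determines how much each level of the hierarchy helps in estimating $W(D)$. To \emph{approximate within $\rho$} means to output a number between $W(D)$ and $\rho W(D)$.

\begin{corollary}\label{cor:main}
Fix $\sigma\ge3$, and consider dictionaries over $\sigma$ letters given as in \rw.
\begin{enumerate}
\item With $\ell$ part of the input, \rw\ is $\Sig{2\sigma-5}$-complete.
\item $W(D)$ can be approximated within $\sigma/2$ in polynomial time, and every smaller factor is $\np$-hard.
\item For $2\le\ell\le\sigma-2$, it can be approximated within $\sigma/(\ell+1)$ in polynomial time with a $\Sig{2\ell-3}$ oracle. No smaller factor is possible with this oracle unless the polynomial hierarchy collapses.
\end{enumerate}
\end{corollary}

\begin{proof}
For the first claim, only $\ell\le\sigma-1$ is nontrivial, and we apply Theorem~\ref{thm:main} to these values. For the algorithms, output $W(D)$ if it is at most $\ell$ and output $\sigma$ otherwise, taking $\ell=1$ when there is no oracle. A factor below $\sigma/(\ell+1)$ would distinguish $W(D)\le\ell+1$ from $W(D)=\sigma$, which is $\Sig{2\ell-1}$-hard.
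\end{proof}

\paragraph{Growing alphabets.}
With many letters, the yellow marks can compare distant parts of a word, which a small automaton cannot do. This accounts for the extra quantifier in Theorem~\ref{thm:even}. In both remaining proofs each word has a \emph{background} letter, which appears in its first position and in every position that we do not specify.

\begin{proof}[Proof of Theorem~\ref{thm:even}]
Membership is Lemma~\ref{lem:upper}. Let $m=\ell-1$ and
\[
\Phi=\exists X_1\forall Y_1\cdots\exists X_m\forall Y_m\ \neg\psi,
\]
where $\psi$ is a 3-CNF on $n$ variables. The letters are $\star$, $\bot$, the tuples $c=(c_1,\dots,c_m)\in[m+2]^m$, and a letter $[o,b]$ for each occurrence $o$ of a variable in $\psi$ and each $b\in\{0,1\}$. We put $c_0=1$ for every tuple. After the first position, words have four zones:
\begin{itemize}
\item a \emph{chain zone}, with positions $(j,i,i')$ for $j\in[m]$ and $i,i'\in[m+2]$;
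\item a \emph{variable zone}, where each variable $v$ has positions $(v,0),(v,1),(v,?)$, followed by one position for each of its occurrences;
\item a \emph{clause zone}, with one position per occurrence, grouped by clause;
\item a \emph{spare zone}, with one position per letter $[o,b]$.
\end{itemize}
Every word whose background is a tuple $c$ has $\star$ at $(j,c_{j-1},c_j)$ for all $j\in[m]$. The dictionary has three kinds of words.
\begin{itemize}
\item A \emph{variable-word} has a tuple as background and is given by an assignment $\tau$. For each variable $v$ it has $\star$ at $(v,\tau(v))$, and it has $[o,\tau(v)]$ in the variable zone at each occurrence $o$ of $v$.
\item A \emph{clause-word} has a tuple as background. It is given by an assignment $\eta$ to the universal variables and a value $b_o$ for each occurrence, such that the values $b_o$ satisfy every clause. They need not agree with each other or with $\eta$. The word has $\star$ at $(y,\eta(y))$ for universal $y$ and at $(x,?)$ for existential $x$, and it has $[o,b_o]$ in the clause zone at each $o$.
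\item A \emph{$j$-query} has background $\bot$ and is given by a \emph{key} $i\in[m+2]$ and an assignment $\xi$ to $X_j$. It has $\star$ at $(j,i,i')$ for all $i'$, at $(x,1-\xi(x))$ for $x\in X_j$, and at $(y,0)$ and $(y,1)$ for $y\in Y_j$. If $j=m$, its spare zone lists all letters $[o,b]$.
\end{itemize}
Each kind is recognized by a deterministic automaton of polynomial size, and hence so is the union.

Suppose $\Phi$ is true. In round $j$ the guesser plays the $j$-query with key $c_{j-1}$ and with $\xi$ taken from a winning strategy. If the secret word is itself a query, her first guess detects this and identifies it, since outside the spare zone both use only $\star$ and $\bot$. Otherwise round $j$ reveals $c_j$ and the values of $Y_j$, which she treats as the opponent's move. Round $m$ also reveals which letters $[o,b]$ occur. This leaves at most one clause-word. It also leaves at most one variable-word, since the marks at the positions $(x,1-\xi(x))$ determine the existential part of $\tau$. If both were feasible, none of those positions was green, so $\tau$ is the play that took place. The two words contain the same letters $[o,b]$, so $\tau$ satisfies $\psi$. This contradicts the choice of her strategy, and so $W(D)\le m+1$.

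Suppose $\Phi$ is false. The adversary will end with words whose background is a tuple not used by any guess. For such a word, the green marks in the chain zone depend only on the background, and the rest of the information in the feedback does not depend on it. We treat the two parts separately.

For the chain zone, the adversary maintains a prefix $c_1,\dots,c_r$, initially empty. A guess \emph{mentions} $i$ in coordinate $j$ if it is a $(j+1)$-query with key $i$, or if its background is a tuple with $j$-th coordinate $i$. When the guess is an $(r+1)$-query with key $c_r$, the adversary extends the prefix by a value not yet mentioned in that coordinate. Otherwise the prefix stays the same. It then marks green those stars of the guess that lie on positions $(j,c_{j-1},c_j)$ within the prefix. Every tuple that continues the final prefix with unmentioned values is consistent with these marks. After $m$ guesses, each coordinate still has two unmentioned values.

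For the rest of the feedback, suppose first that guesses $1,\dots,j$ have all extended the prefix, with $j<m$. Then guess $j$ is a $j$-query. The adversary treats its assignment as a move, reveals the values of $Y_j$ prescribed by a winning strategy of the universal player, and marks nothing else green. The yellow marks are forced, as all variable-words and clause-words have $m+n$ stars and no $\bot$. These answers fit every variable-word whose $\tau$ extends the play so far, and every clause-word whose $\eta$ extends its universal part.

If some guess fails to extend the prefix, the adversary fixes any $\tau$ extending the play so far and answers according to the variable-words for $\tau$ from then on. After $m$ guesses the prefix is incomplete, so two backgrounds with unmentioned last coordinates remain. If instead all $m$ guesses extend the prefix, the universal player's last move completes an assignment $\tau$ satisfying $\psi$. The variable-word for $\tau$ and the clause-word whose values are all taken from $\tau$ then give the same answer to the last guess too. In both cases two words remain feasible, so $W(D)>m+1$.
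\end{proof}

The vaults of Lemma~\ref{lem:vault} have polynomial size only for constant $t$, so Theorem~\ref{thm:gap} needs another way of dealing with spare guesses. We store part of a game tree as records linked by addresses, which an adversary can fill in on demand. This resembles the refutation formulas of Atserias and M\"uller~\cite{AM}. The yellow marks will check the links.

\begin{proof}[Proof of Theorem~\ref{thm:gap}]
Let $\Phi=\exists x_1\forall y_1\cdots\exists x_n\forall y_n\,\varphi$, and let $t$ be a parameter. A \emph{play} assigns values to $x_1,y_1,\dots,x_j,y_j$ for some $0\le j\le n$, and is \emph{complete} if $j=n$. A \emph{record} is a bit string of fixed length describing a play $\pi$, a flag \emph{open} or \emph{closed}, and, for each $\xi\in\{0,1\}$, a reply $\eta_\xi$ and an address in $[3t+1]$. A \emph{book} is a sequence of $3t+1$ such strings. It is \emph{valid} if all of them are well formed, record $1$ has the empty play, and every closed record satisfies one of the following:
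\begin{itemize}
\item its play is complete and falsifies $\varphi$;
\item its play $\pi$ is incomplete, and for both $\xi$ the addressed record has the play $\pi\,\xi\,\eta_\xi$.
\end{itemize}
Validity can be checked by sorting the required plays by address and comparing them with the records. A multitape Turing machine does this in time $t\cdot\mathrm{poly}(|\Phi|,\log t)$. By~\cite{PF}, we can build a circuit with two-input gates, and a size bound of the same form, that checks validity.

A \emph{worksheet} is a book followed by three bits for each gate, representing its inputs and output. Each triple must obey the truth table of its gate, and the final output must be $1$. The wiring of the circuit specifies \emph{equalities} between pairs of bits, two per gate, which a worksheet is not required to satisfy. A book is valid exactly when it extends to a worksheet that satisfies all of them.

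Take a set $B$ of $t+2$ backgrounds, and give them distinct nonempty sets $J(c)\subseteq[h]$, where $h=\lceil\log_2(t+3)\rceil$. The other letters are $\star$, $\bot$, and a \emph{check letter} $[e,i]$ for each equality $e$ and $i\in[h]$. A \emph{sheet-word} with background $c\in B$ encodes a worksheet as follows.
\begin{itemize}
\item There is a \emph{field} for each bit of the worksheet. After each record there is a \emph{signature} field, whose value is $c$ if the record is open and ``none'' otherwise. A field has a position for each pair of a possible value and a salt in $[t+1]$. Exactly one of these holds $\star$, and its salt is arbitrary.
\item For each equality $e$, between bits $u$ and $v$, and each $i\in[h]$, the fields of $u$ and $v$ are each followed by a block of positions indexed by $B$. Position $c$ of the block after $u$ holds $[e,i]$ unless $i\in J(c)$ and $u=0$. Position $c$ of the block after $v$ holds $[e,i]$ exactly when $i\in J(c)$ and $v=0$.
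\item The word ends with a spare zone of two positions per check letter.
\end{itemize}
Thus $[e,i]$ occurs exactly once, except when $e$ fails and $i\in J(c)$, in which case it occurs zero times or twice. The dictionary contains all sheet-words and, for each address, a word that \emph{reads} that record. The latter has background $\bot$, stars on all positions of the fields of the record and its signature, and each check letter twice in the spare zone. An automaton for the sheet-words only has to remember its position, $c$, and a constant number of bits. So $D$ has an automaton of size polynomial in $t$ and $|\Phi|$.

Suppose $\Phi$ is true. The guesser starts by reading record $1$. If the secret word has background $\bot$, this identifies it. Otherwise she learns the count of every check letter. If some equality fails, these counts reveal $J(c)$ and hence $c$. If none fails, the book is valid, and she follows the addresses according to a winning strategy. She cannot reach a closed record with a complete play, so within $n+1$ guesses in total she reads an open record, whose signature reveals $c$. She then plays any sheet-word with background $c$. Within the fields both words use only $\star$ and $c$, so she learns all fields, and they determine the word. Hence $W(D)\le n+3$.

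Suppose $\Phi$ is false. The adversary will end with sheet-words that satisfy all equalities and whose backgrounds are not used by any guess. Such a word has one star per field and each check letter once, so the counts seen by the guesser are known in advance. It can agree with a guess only on stars.

The adversary assigns plays to addresses, starting with the empty play at address $1$. When a record is first read, it receives the empty play if it has none yet, and it is declared closed. If its play is incomplete, the adversary takes both replies from a winning strategy of the universal player, and assigns the two extended plays to unused addresses. Each read uses at most three new addresses. All assigned plays follow the strategy, so the complete ones falsify $\varphi$. The salts of the record are chosen to differ from those used in the same fields by earlier guessed sheet-words. A guessed sheet-word is marked green only where it matches the star of a field that has been read.

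After $t$ guesses, the adversary declares all unread records open, giving the empty play to those that have none. The book is valid, so it extends to a worksheet satisfying all equalities. Every unread field receives a salt that no guessed sheet-word has used there. Two backgrounds in $B$ are still unused, and both give feasible words. Hence $W(D)\ge t+2$.

Finally, $t\le\sigma\le t\cdot\mathrm{poly}(|\Phi|,\log t)$. Take $t=|\Phi|^{K}$ for a sufficiently large constant $K=K(\varepsilon)$. Then $n+3\le\sigma^\varepsilon$ and $t\ge\sigma^{1-\varepsilon}$ for all sufficiently large formulas, and small formulas can be padded.
\end{proof}

\section{Open Problems}

Several questions remain.

\begin{enumerate}
\item In \emph{hard mode}, taken here to mean that every guess must be feasible, $\sigma$ guesses still suffice. Our winning strategies rely on infeasible guesses. Does Theorem~\ref{thm:main} hold in hard mode?
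\item Our adversaries adapt to the guesses. What is the complexity for a fixed alphabet if the secret word is chosen in advance and a randomized guesser only has to win with high probability?
\item The proof of Theorem~\ref{thm:gap} depends on yellow marks, while that of Theorem~\ref{thm:main} does not. Is $W_{\mathrm g}(D)$ also $\pspace$-hard to approximate within $\sigma^{1-\varepsilon}$?
\item If $k$ is given in binary, guesses become exponentially long. Does the alphabet size then select a level of the exponential hierarchy?
\end{enumerate}

\end{document}
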